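# The Error Dynamics of Nonsmooth Two-Time-Scale Stochastic Approximation under Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear two-time-scale stochastic approximation with Lipschitz sample operators, a strongly monotone fast operator, a one-point strongly monotone reduced operator, and uniformly ergodic Markovian noise. The step sizes are $\alpha_k=\alpha_0k^{-a}$ with $1/2<a<1$, and $\beta_k=\beta_0/k$ with $\beta_0$ large enough. In this class the slow error can be of order $\sqrt{\alpha_k}$, far above the central limit scale. We identify this error. On windows $n\le k\le Rn$, the slow iterate follows a deterministic recursion up to $o(\sqrt{\alpha_n})$, and up to $O(n^{-1/2})$ if the fast noise is nondegenerate. If the mean operators have directional derivatives at the root, the rescaled error almost surely follows an autonomous ODE, obtained by averaging over a nonlinear diffusion. Under a joint monotonicity condition and nondegenerate fast noise, the variance is $O(1/k)$ without any differentiability, and further local regularity gives a central limit theorem around an explicit bias. Without joint monotonicity the error ODE is universal: every Lipschitz vector field on a ball occurs in it, even when the fast and reduced operators are linear. The rescaled error can then select a random limit, cycle forever, or have no limit law.

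## 1 Nonlinear two-time-scale SA

Two-time-scale stochastic approximation (SA) solves a pair of coupled equations
$$F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0,\tag{1}$$
where $F(x,y)=\mathbb E_\pi[F(x,y;\xi)]$ and $G(x,y)=\mathbb E_\pi[G(x,y;\xi)]$ can only be sampled. For $x_k\in\mathbb R^p$ and $y_k\in\mathbb R^d$ it runs
$$x_{k+1}=x_k-\alpha_kF(x_k,y_k;\xi_k),\qquad y_{k+1}=y_k-\beta_kG(x_k,y_k;\xi_k).\tag{2}$$
Here $\{\xi_k\}$ is a Markov chain with stationary law $\pi$, and $\beta_k\ll\alpha_k$. The usual description of (2) comes from singular perturbation theory. The fast iterate stays near the solution $H(y_k)$ of $F(x,y_k)=0$, and the slow iterate follows the reduced equation
$$\dot y=-\Phi(y),\qquad \Phi(y)=G(H(y),y).$$

Doan [1] turned this description into a finite-time bound. Under Lipschitz and monotonicity assumptions, with $\alpha_k\asymp k^{-2/3}$ and $\beta_k\asymp 1/k$, he obtained $\mathbb E|y_k-y^\star|^2=O(k^{-2/3}\log k)$. For smooth operators the error is much smaller, and is asymptotically Gaussian at the scale $k^{-1/2}$. For Lipschitz operators, examples show that the mean square error can really be of the order of the fast step size [7, 11]. These results give the size of the error. They do not say whether it is a bias or a fluctuation, whether it has a limit law, or how $F$ and $G$ determine it. We address these questions.

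The reduced equation cannot answer them. The fast iterate fluctuates around $H(y_k)$ at the scale $\sqrt{\alpha_k}$, and a nonsmooth operator converts these fluctuations into a slow drift of the same size. This drift depends on $y_k$ with a slope of order one. It therefore competes with the restoring force of $\Phi$, however small the step sizes are.

### 1.1 Motivating applications

Consider minimizing a strongly convex function $f$ subject to $\mathbf Ax=b$ by the primal-dual method, so that $F=\nabla f(x)+\mathbf A^Ty$ and $G=b-\mathbf Ax$. Huber or squared hinge terms in $f$ make $F$ only piecewise smooth. The smallest instance with a kink at the solution is
$$F(x,y;\xi)=x+\tfrac12|x|+y-\xi,\qquad G(x,y;\xi)=-x,\tag{3}$$
where the $\xi_k$ are independent uniform signs. For large $\beta_0$, Theorem 3 shows that the multiplier $y_k$ equals $\sqrt{\alpha_k}\,u^\star$, with $u^\star\ne0$, plus an asymptotically Gaussian term of size $k^{-1/2}$.

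A second source of kinks is clipping at a level set by the fast variable. Let $\mathrm{clip}(y,c)$ be the projection of $y$ onto $[-c,c]$, and take
$$F=x-\xi^x,\qquad G=y-2\,\mathrm{clip}(y,|x|)-\xi^y,$$
again with independent uniform signs. Here $H=0$ and $\Phi(y)=y$, so the reduced equation is linear and stable. For $\theta=a/(2\beta_0)<1$, Theorem 2 shows that $y_k/\sqrt{\alpha_k}$ follows
$$\dot u=-(1-\theta)u+2\,\mathbb E\,\mathrm{clip}(u,|X|),\qquad X\sim N(0,\tfrac12).$$
For this equation the origin is unstable, and there are two stable equilibria.

### 1.2 Main contributions

We keep the algorithm and assumptions of [1]. We take $\alpha_k=\alpha_0k^{-a}$ with $1/2<a<1$, and $\beta_k=\beta_0/k$ with $\beta_0$ above an explicit threshold.

1. **A corrected reduced equation (Theorem 1).** Replace $\Phi(y)$ by the average of $G(\cdot,y)$ over the invariant law of a fast diffusion. The resulting deterministic recursion predicts $y_k$ from $y_n$, for $n\le k\le Rn$, with error $o(\sqrt{\alpha_n})$. For nondegenerate fast noise the error is $O(n^{-1/2})$. No differentiability is needed.

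2. **An ODE for the error (Theorem 2).** If $F$ and $G$ have directional derivatives at the root, then $(y_k-y^\star)/\sqrt{\alpha_k}$ almost surely follows an autonomous ODE. The noise enters this ODE only through one covariance matrix.

3. **Decoupling up to a bias (Theorem 3).** Suppose that the fast noise is nondegenerate and that a joint monotonicity condition holds. This condition covers strongly convex-concave saddle problems and the primal-dual method. Then the variance of $y_k$ is $O(1/k)$ without any differentiability. With directional derivatives we find the limit of $k^a\mathbb E|y_k-y^\star|^2$. With a quadratic remainder at the root, and differentiability of the error ODE at its equilibrium, we prove a central limit theorem.

4. **Universality (Theorem 4).** Every Lipschitz vector field on a ball is realized by the error ODE, using one extra slow coordinate, on a problem with $F(x,y)=x$ and $\Phi(y)=y$. In particular, the assumptions of [1] imply neither a variance of order $1/k$ nor the existence of a limit law.

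### 1.3 Related works

Convergence of (2) goes back to Borkar [2]. Central limit theorems were proved by Konda and Tsitsiklis [3] for linear operators, by Mokkadem and Pelletier [4] for locally linear operators, and by Hu, Doshi and Eun [5] for Markovian noise. Wang and Zhang [6] require smoothness only near the root. All of these linearize the operators at the root.

Among finite-time results, Han, Li and Zhang [7] obtain decoupled rates under a local linearity condition and show that decoupling can fail without it. Chandak [8] proves the bound $O(k^{-a})$ for Lipschitz operators and martingale noise. Chandak, Haque and Bambos [9] treat Markovian noise and arbitrary norms. Sarkar and Aggarwal [10] find the sharp rate $k^{-1}+k^{-a(1+\rho)}$ for a remainder of order $1+\rho$. For constant step sizes, Lamouri, Baudry and Gast [11] give upper and lower bounds on the bias and the mean square error, and Madhusudanarao and Singh [12] study the stationary bias and its extrapolation.

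The closest limit theorems concern one time scale and a constant step size $\alpha$. Zhang, Huo, Chen and Xie [13] show that nonsmooth SA has a bias of order $\sqrt\alpha$, whose leading term extrapolation removes. Zhang and Xie [14] extend steady-state convergence to Markovian noise. In our setting this bias feeds back through a second iterate and generates dynamics of its own. We know of no earlier description of these dynamics.

Several tools are borrowed. The moment bound uses the averaged-noise device of [8]. Markovian noise is handled by the Poisson equation [15]. Freezing the slow variable on blocks is Khasminskii's idea [16], and the use of the Poisson equation of a diffusion follows [17, 18].

## 2 Main Results

### 2.1 Main Assumptions

Write $z=(x,y)$ and $\Psi=(F,G)$, and let $|\cdot|$ be the Euclidean norm. The next four assumptions are those of [1], with the mixing condition in its total variation form.

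**Assumption 1.** For every $\xi$, the map $\Psi(\cdot;\xi)$ is $L$-Lipschitz, and $\sup_\xi|\Psi(0;\xi)|<\infty$.

**Assumption 2.** There is $\mu_F>0$ with $\langle x-x',F(x,y)-F(x',y)\rangle\ge\mu_F|x-x'|^2$ for all $x,x',y$.

It follows that $H$ is well defined and Lipschitz.

**Assumption 3.** There are a root $z^\star$ of (1) and $\mu_G>0$ with $\langle y-y^\star,\Phi(y)\rangle\ge\mu_G|y-y^\star|^2$ for all $y$.

**Assumption 4.** The transition kernel $P$ of $\{\xi_k\}$ satisfies $\sup_\xi\|P^k(\xi,\cdot)-\pi\|_{TV}\le Ce^{-ck}$ for some $C,c>0$.

The recursion starts at an index $k_0\ge1$ from a deterministic point, with
$$\alpha_k=\alpha_0k^{-a},\qquad \beta_k=\frac{\beta_0}{k},\qquad \frac12<a<1,\qquad \theta:=\frac a{2\beta_0}<\mu_G.\tag{4}$$
The choice in [1] corresponds to $k_0=1$, $a=2/3$ and $\beta_0\mu_G\ge1$. Assumptions 1–4 and (4) hold throughout. As in [1], we translate the variables so that $z^\star=0$.

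The following conditions on the mean operators are used only where stated.

**(D1)** The limit $\Psi_\circ(z)=(F_\circ,G_\circ)(z)=\lim_{t\downarrow0}\Psi(tz)/t$ exists for every $z$.

**(D2)** Condition (D1) holds, and $|\Psi(z)-\Psi_\circ(z)|\le C|z|^2$ for all $z$.

**(M)** There are $\mu>0$, $\gamma\in\mathbb R$ and a matrix $\mathbf B$ such that, for any two points, the increments of the variables and the operators satisfy
$$\langle\delta y,\delta G\rangle+\langle\gamma\,\delta x+\mathbf B\,\delta y,\ \delta F\rangle\ge\mu|\delta y|^2.$$

**Remark 1.** The map $\Psi_\circ$ need not be linear. Condition (D2) allows finite sums, maxima and minima of $C^2$ functions. Condition (M) holds in each of the following cases:

- $\Psi$ is strongly monotone. Take $\gamma=1$ and $\mathbf B=0$.
- $\Psi$ is linear with blocks $\mathbf A_{ij}$. Take $\gamma=0$ and $\mathbf B^T=-\mathbf A_{21}\mathbf A_{11}^{-1}$.
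- The primal-dual method with $\mathbf A$ of full row rank. Take $\gamma=1$ and $\mathbf B=t\mathbf A^T$ with $t>0$ small.
- Polyak–Ruppert averaging, $F=F(x)$ and $G=y-x$. Take $\gamma$ large and $\mathbf B=0$.

### 2.2 Preliminaries

Let $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$, always with $q\ge2$. Choose $c_0$ with $|z_{k_0}|\le c_0\sqrt{\alpha_{k_0}}$. Constants $C$ may depend on the problem, on $a,\alpha_0,\beta_0,c_0,q$, and on a window length $R>1$. They do not depend on $k_0$, on $\xi_{k_0}$, or on time indices. We put $\mathcal F_k=\sigma(\xi_{k_0},\dots,\xi_k)$.

Let
$$\bar\Sigma=\lim_{n\to\infty}\frac1n\operatorname{Cov}_\pi\Big(\sum_{j=1}^n\Psi(0;\xi_j)\Big),$$
and let $\Sigma$ be its $p\times p$ block corresponding to $F$. The fast noise is *nondegenerate* if $\Sigma\succ0$.

For $\alpha\ge0$, let $\nu_{\alpha,y}$ be the invariant law of $dX=-F(X,y)\,dt+\sqrt\alpha\,\Sigma^{1/2}dW$, where $W$ is a Brownian motion. The *corrected reduced operator* is
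$$\Phi_\alpha(y)=\int G(x,y)\,\nu_{\alpha,y}(dx).$$
Thus $\Phi_0=\Phi$. We also write $\Gamma_k(u)=\Phi_{\alpha_k}(\sqrt{\alpha_k}\,u)/\sqrt{\alpha_k}$. Under (D1), let $\nu_u$ be the invariant law of
$$dX=-F_\circ(X,u)\,dt+\Sigma^{1/2}dW,\tag{5}$$
and set
$$\Gamma(u)=\int G_\circ(x,u)\,\nu_u(dx).$$

The following four lemmas are proved in Section 3.

**Lemma 1.**

(a) $|\Phi_\alpha(y)-\Phi_{\alpha'}(y')|\le C(|y-y'|+|\sqrt\alpha-\sqrt{\alpha'}|)$.

(b) Under (D1), $\Gamma_k\to\Gamma$ locally uniformly. Under (D2), $|\Gamma_k(u)-\Gamma(u)|\le C\sqrt{\alpha_k}(1+|u|^2)$.

(c) Under (M), every $\Phi_\alpha$ is $\mu$-strongly monotone.

**Lemma 2.** For every $q$ and every $k\ge k_0$, $\|z_k\|_q\le C\sqrt{\alpha_k}$.

The main estimate comes next. Put
$$\eta_n=n^{-1/2}\ \text{ if }\Sigma\succ0,\qquad \eta_n=n^{-1/2}+\alpha_n^{11/20}\ \text{ otherwise}.$$
In both cases $\eta_n/\sqrt{\alpha_n}$ decays polynomially. Define
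$$\mathcal E_{n,k}=y_k-y_n+\sum_{j=n}^{k-1}\beta_j\Phi_{\alpha_j}(y_j).$$

**Lemma 3.** For every $q$ and $k_0\le n\le k\le Rn$, $\|\mathcal E_{n,k}\|_q\le C\eta_n$.

The last lemma identifies $\mathcal E_{n,k}$ to leading order. Assume (D1) and $\Sigma\succ0$, fix $u^\star$, and let $X_t$ solve (5) with $u=u^\star$. Set
$$\chi(x)=\int_0^\infty\big(\mathbb E_xG_\circ(X_t,u^\star)-\Gamma(u^\star)\big)dt,\qquad J(x)=[-\nabla\chi(x),\ I],$$
$$\Xi=\int J(x)\,\bar\Sigma\,J(x)^T\,\nu_{u^\star}(dx).\tag{6}$$

**Lemma 4.** Assume (D1), $\Sigma\succ0$, and $y_k/\sqrt{\alpha_k}\to u^\star$ in probability. There are bounded martingale differences $D_{j+1}$ such that, for every $R>1$,
$$\max_{n\le k\le Rn}\Big\|\mathcal E_{n,k}+\sum_{j=n}^{k-1}\beta_jD_{j+1}\Big\|_2=o(n^{-1/2}),$$
and $n^{-1}\sum_{n\le j<Rn}\mathbb E[D_{j+1}D_{j+1}^T\mid\mathcal F_j]\to(R-1)\Xi$ in probability.

### 2.3 Error Dynamics

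For $k\ge n$, let $\bar y^n_k$ solve the noise-free recursion
$$\bar y^n_{k+1}=\bar y^n_k-\beta_k\Phi_{\alpha_k}(\bar y^n_k),\qquad \bar y^n_n=y_n.\tag{7}$$

**Theorem 1.** Under Assumptions 1–4 and (4), for every $q$ and $k_0\le n\le k\le Rn$,
$$\|y_k-\bar y^n_k\|_q\le C\eta_n.$$

*Proof.* Lemmas 3 and 1(a) give
$$\|y_k-\bar y^n_k\|_q\le C\eta_n+C\sum_{j=n}^{k-1}\beta_j\|y_j-\bar y^n_j\|_q.$$
The step sizes in this sum add up to at most $\beta_0(1+\log R)$. Gronwall's inequality finishes the proof. ∎

For $a=2/3$ and $\Sigma\succ0$, an error that can be of size $k^{-1/3}$ is thus predicted to within $k^{-1/2}$.

We now pass to the rescaled error $u_k=y_k/\sqrt{\alpha_k}$. Let $\varphi_t$ be the flow of the *error ODE*
$$\dot u=\theta u-\Gamma(u).\tag{8}$$
An *attractor* is a nonempty compact invariant set that attracts one of its neighborhoods uniformly.

**Theorem 2.** Assume also (D1).

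(a) Almost surely, $\{u_k\}$ is bounded and, for every $R>1$,
$$E_n(R):=\max_{n\le k\le Rn}\big|u_k-\varphi_{\beta_0\log(k/n)}(u_n)\big|\to0.$$
Its limit set is compact, connected, invariant and internally chain transitive for (8).

(b) Let $\mathcal A$ be an attractor of (8), and let $\mathcal K$ be a compact subset of its basin. Then $\mathbb P(\operatorname{dist}(u_k,\mathcal A)\to0)$ tends to one as $k_0\to\infty$, uniformly over starts with $u_{k_0}\in\mathcal K$ and $|x_{k_0}|\le\sqrt{\alpha_{k_0}}$.

*Proof.* Fix an integer $R\ge2$, and $c>0$ with $\eta_n\le Cn^{-2c}\sqrt{\alpha_n}$. Put $\bar u^n_k=\bar y^n_k/\sqrt{\alpha_k}$. For $m\ge k_0$, let $\Omega_m$ be the event that $|u_k-\bar u^n_k|\le n^{-c}$ whenever $m\le n\le k\le Rn$. Theorem 1 with $q\ge3/c$, Markov's inequality and a union bound give
$$\mathbb P(\Omega_m^c)\le C\sum_{n\ge m}n^{1-cq}\le C/m.\tag{9}$$

By (7),
$$\bar u^n_{k+1}=(1+1/k)^{a/2}\big(\bar u^n_k-\beta_k\Gamma_k(\bar u^n_k)\big).\tag{10}$$
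Lemma 1(a) gives $\Gamma_k(u)=\Phi(\sqrt{\alpha_k}u)/\sqrt{\alpha_k}+O(1)$. Since $\theta<\mu_G$, Assumption 3 yields, for some $c_1>0$ and all large $k$,
$$|\bar u^n_{k+1}|\le(1-c_1\beta_k)|\bar u^n_k|+C\beta_k.$$
Iterating over the windows $[2^im,2^{i+1}m]$ shows that $\sup_{k\ge m}|u_k|\le C(1+|u_m|)$ on $\Omega_m$, for large $m$.

Recursion (10) is the Euler scheme for (8), with a one-step error of at most $C\beta_k|\Gamma_k-\Gamma|+Ck^{-2}$ on bounded sets. Also $\sum_{j=n}^{k-1}\beta_j=\beta_0\log(k/n)+O(1/n)$. Hence, on $\Omega_m$ and for $n\ge m$,
$$E_n(R)\le n^{-c}+C'\Big(\frac1n+\sup_{k\ge n}\,\sup_{|u|\le C'}|\Gamma_k(u)-\Gamma(u)|\Big),\tag{11}$$
where $C'$ depends on a bound for $|u_m|$. By (9) and Lemma 1(b), this proves boundedness and $E_n(R)\to0$ almost surely.

So $u_k$, interpolated at the times $\beta_0\log k$, is a bounded asymptotic pseudotrajectory of (8). The limit set of such a path is internally chain transitive, and in particular connected and invariant [19, Theorem 5.7]. This proves (a).

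For (b), take a compact subset $\mathcal N$ of the basin that contains $\mathcal K$ and a neighborhood of $\mathcal A$. Choose an integer $R\ge2$ and $\epsilon>0$ so that the $\epsilon$-neighborhood of $\varphi_{\beta_0\log R}(\mathcal N)$ lies in $\mathcal N$. By (9) and (11) with $m=k_0$, the event $\sup_nE_n(R)<\epsilon$ has probability tending to one. On this event $u_{R^ik_0}\in\mathcal N$ for all $i$.

Given $T>1$, every large $k$ lies in $[Tn,RTn]$ for some $n=R^ik_0$. By (a),
$$\limsup_k\operatorname{dist}(u_k,\mathcal A)\le\sup_{t\ge\beta_0\log T}\ \sup_{u\in\mathcal N}\operatorname{dist}(\varphi_t(u),\mathcal A).$$
The right side tends to zero as $T\to\infty$. ∎

### 2.4 Convergence Rates

Under (M), the corrected recursion contracts, and the comparison in Theorem 1 extends to all times. In this subsection the start is fixed and constants may depend on it. We write $\operatorname{Var}(Y)=\mathbb E|Y-\mathbb EY|^2$.

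**Theorem 3.** Assume also (M), $\beta_0\mu>1/2$ and $\Sigma\succ0$.

(a) The deterministic sequence $\bar y_k=\bar y_k^{k_0}$ satisfies $\|y_k-\bar y_k\|_q\le Ck^{-1/2}$ for every $q$. In particular $\operatorname{Var}(y_k)=O(1/k)$.

(b) Under (D1), the equation $\Gamma(u)=\theta u$ has a unique solution $u^\star$. Moreover $u_k\to u^\star$ almost surely, and $k^a\,\mathbb E|y_k|^2\to\alpha_0|u^\star|^2$.

(c) Under (D2), $\|y_k-\sqrt{\alpha_k}\,u^\star\|_q\le Ck^{-1/2}$ for every $q$. If in addition $\Gamma$ is differentiable at $u^\star$, with Jacobian $\Delta$, then
$$\sqrt k\,\big(y_k-\sqrt{\alpha_k}\,u^\star\big)\Rightarrow N(0,V),$$
where $V$ solves $(\beta_0\Delta-\frac12I)V+V(\beta_0\Delta-\frac12I)^T=\beta_0^2\,\Xi$ and $\Xi$ is given by (6).

*Proof.* (a) Choose $\mu'<\mu$ with $\beta_0\mu'>1/2$. By Lemma 1, the map $y\mapsto y-\beta_k\Phi_{\alpha_k}(y)$ is $(1-\mu'\beta_k)$-Lipschitz for large $k$. Thus, for large $n$,
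$$|\bar y^n_k-\bar y_k|\le(n/k)^{\beta_0\mu'}|y_n-\bar y_n|.$$
Put $t_k=\sqrt k\,\|y_k-\bar y_k\|_q$. Theorem 1 with $n=\lfloor k/2\rfloor$ gives $t_k\le2^{1/2-\beta_0\mu'}t_n+C$. So $t_k$ is bounded.

(b) By Lemma 1, $\Gamma$ is Lipschitz and $\mu$-strongly monotone, and $\theta<\mu$. Hence $\Gamma-\theta I$ has a unique zero, which is the only nonempty compact invariant set of (8). Theorem 2 gives $u_k\to u^\star$, and Lemma 2 gives uniform integrability.

(c) Let $m_k=\sqrt{\alpha_k}\,u^\star$. Since $\Gamma(u^\star)=\theta u^\star$,
$$m_{k+1}=m_k-\beta_k\sqrt{\alpha_k}\,\Gamma(u^\star)+O(k^{-2}).\tag{12}$$
Lemma 1(b) then gives
$$|\bar y_{k+1}-m_{k+1}|\le(1-\mu'\beta_k)|\bar y_k-m_k|+Ck^{-1-a}.$$
As $a>1/2$ and $\beta_0\mu'>1/2$, we get $|\bar y_k-m_k|\le Ck^{-1/2}$. With (a), this proves the moment bound for $\hat y_k=y_k-m_k$.

Suppose that $\Gamma$ is differentiable at $u^\star$. Lemma 1(b), the Lipschitz continuity of $\Gamma$ and the bound $\|\hat y_j\|_4\le Cj^{-1/2}$ give
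$$\Phi_{\alpha_j}(y_j)=\sqrt{\alpha_j}\,\Gamma(u^\star)+\Delta\hat y_j+o(j^{-1/2})\quad\text{in }L^2.$$
Combining this with (12) and Lemma 4, we have in $L^2$, uniformly for $n\le k\le Rn$,
$$\hat y_k=\hat y_n-\sum_{j=n}^{k-1}\beta_j(\Delta\hat y_j+D_{j+1})+o(n^{-1/2}).$$
By Gronwall's inequality, $\hat y_k$ is within $o(n^{-1/2})$ of the solution of the linear recursion without the remainder. Also $\prod_{i=j}^{k-1}(I-\beta_i\Delta)=(j/k)^{\beta_0\Delta}+O(1/n)$ for $n\le j\le k$. With $n=\lceil k/R\rceil$, we obtain
$$\sqrt k\,\hat y_k=\sqrt k\,(n/k)^{\beta_0\Delta}\hat y_n-\sqrt k\sum_{j=n}^{k-1}\beta_j(j/k)^{\beta_0\Delta}D_{j+1}+o(1).$$

Since $\langle v,\Delta v\rangle\ge\mu|v|^2$, the first term has limiting $L^2$ norm at most $CR^{1/2-\beta_0\mu}$, with $C$ independent of $R$. The second term is a martingale sum with increments $O(k^{-1/2})$. By Lemma 4 and a Riemann sum approximation, its conditional covariance converges in probability to
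$$V_R=\beta_0^2\int_{1/R}^1t^{\beta_0\Delta-I}\,\Xi\,t^{\beta_0\Delta^T-I}\,dt.$$
The martingale central limit theorem [20, Corollary 3.1] shows that this term converges in law to $N(0,V_R)$. Finally let $R\to\infty$, so that $V_R\to V$. ∎

**Remark 2.** For linear operators, $u^\star=0$ and $\nabla\chi=\mathbf A_{21}\mathbf A_{11}^{-1}$, so $V$ is the classical covariance [3]. In example (3), $\nu_u$ has a density proportional to $\exp(-x^2-x|x|/2-2ux)$, so $\Gamma$ is smooth. The identity $\int(x+\frac12|x|)\,d\nu_0=0$ gives $\Gamma(0)=\frac12\int|x|\,d\nu_0>0$. Hence $u^\star\ne0$.

**Remark 3.** The vector $u^\star$ does not depend on $\alpha_0$. Let $y'_k$ be a second run with $4\alpha_0$ in place of $\alpha_0$. Under the hypotheses of Theorem 3 and (D2), $\mathbb E|2y_k-y'_k|^2=O(1/k)$. Thus the extrapolation of [13] restores the optimal order while the two time scales remain separated.

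### 2.5 Universality

One might expect strong monotonicity of $F$ and $\Phi$ to force a stable error ODE. The next theorem shows that it allows arbitrary dynamics on a ball.

**Theorem 4.** Fix $a\in(1/2,1)$, $\alpha_0>0$ and $\beta_0>a/2$. Let $h:\mathbb R^m\to\mathbb R^m$ be Lipschitz, with $h(v)+(1-\theta)v$ compactly supported, and let $\varphi^h$ be its flow.

There is a problem satisfying Assumptions 1–4 and (D2), with independent finite-valued noise, $x\in\mathbb R$, $y=(r,w)\in\mathbb R\times\mathbb R^m$, and
$$F(x,y)=x,\qquad\Phi(y)=y,$$
such that $v_k=w_k/\sqrt{\alpha_k}$ has the following properties for every $k_0$ and every initial point.

(a) Almost surely, $\{v_k\}$ is bounded and $\max_{n\le k\le Rn}|v_k-\varphi^h_{\beta_0\log(k/n)}(v_n)|\to0$ for every $R>1$.

(b) For every attractor $\mathcal A$ of $h$, $\mathbb P(\operatorname{dist}(v_k,\mathcal A)\to0)>0$.

Every Lipschitz vector field on a ball extends to such an $h$. The idea of the construction is that the coordinate $r$ averages $|x|$ and so learns the scale $\sqrt{\alpha_k}$. The other coordinates then use $r$ as their unit of length.

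*Proof.* Let $X\sim N(0,\frac12)$ and define
$$\rho^\star=\frac{\mathbb E|X|}{1-\theta},\qquad\sigma(\rho)=\mathbb E\min\{|X|,\rho_+\},\qquad\psi(v)=\frac{h(\rho^\star v)+(1-\theta)\rho^\star v}{\sigma(\rho^\star)}.$$
Put $T(x,r,w)=\min\{|x|,r\}\,\psi(w/r)$ for $r>0$, and $T=0$ for $r\le0$.

The function $\psi$ is Lipschitz with compact support. Hence $T$ is continuous, and on $\{r>0\}$ its partial derivatives are bounded almost everywhere by $\sup|\psi|+\operatorname{Lip}(\psi)(1+\sup_{v\in\operatorname{supp}\psi}|v|)$. So $T$ is Lipschitz. It is also positively homogeneous and vanishes at $x=0$.

Let $\xi=(\xi^x,\xi^r,\xi^w)$ be uniform on $\{\pm1\}^{m+2}$, and set
$$F=x-\xi^x,\qquad G=\big(r-|x|-\xi^r,\ \ w-T(x,r,w)-\xi^w\big).$$
Then $H=0$, $\Phi(y)=y$, $\Psi_\circ=\Psi$ and $\Sigma=1$. Also $\nu_u=N(0,\frac12)$ and $\Gamma_k=\Gamma$. For $u=(\rho,v)$, equation (8) reads
$$\dot\rho=-(1-\theta)(\rho-\rho^\star),\qquad\dot v=-(1-\theta)v+\sigma(\rho)\psi(v/\rho),$$
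where the last term is zero for $\rho\le0$.

The hyperplane $\rho=\rho^\star$ is invariant and exponentially attracting, and on it $\dot v=h(v)$. For $0\le t\le\beta_0\log R$, Lipschitz dependence on the initial point gives
$$|\varphi_t(\rho,v)-(\rho^\star,\varphi^h_t(v))|\le C|\rho-\rho^\star|.\tag{13}$$
Every compact invariant set lies in this hyperplane. So Theorem 2(a) gives $r_k/\sqrt{\alpha_k}\to\rho^\star$, and (a) follows.

For (b), choose a compact neighborhood $\mathcal N$ of $\mathcal A$ in its basin, and $t>0$ with $\varphi^h_t(\mathcal N)\subset\operatorname{int}\mathcal N$. By (13), $\varphi_t$ maps $[\rho^\star-\epsilon,\rho^\star+\epsilon]\times\mathcal N$ into its interior for small $\epsilon$. The attractor that this set contains lies in the hyperplane, and so equals $\{\rho^\star\}\times\mathcal A$. Fix a point $u^\circ$ in it.

We steer the iterates toward $u^\circ$ by choosing the signs, with $\operatorname{sign}(0)=1$. Taking $\xi^x_j=-\operatorname{sign}(x_j)$ gives $|x_{j+1}|\le\max\{|x_j|-\alpha_j,\alpha_j\}$ for large $j$. Since $\sum\alpha_j=\infty$, eventually $|x_j|\le\alpha_{j-1}$.

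Each coordinate $t_j$ of $y_j-\sqrt{\alpha_j}\,u^\circ$ then satisfies $t_{j+1}=(1-\beta_j)t_j+\beta_j(\pm1+o(1))$. Choosing the sign opposite to that of $t_j$ gives $|t_{j+1}|\le\max\{|t_j|-\beta_j/2,\,2\beta_j\}$ for large $j$. Hence eventually $|t_j|\le2\beta_{j-1}$.

Along this sequence of signs, $x_n/\sqrt{\alpha_n}\to0$ and $u_n\to u^\circ$. Every finite initial segment of the sequence has positive probability. Restart at a large time $n$ and apply Theorem 2(b). ∎

**Corollary 1.** For the step sizes in Theorem 4, each of the following occurs for some problem satisfying Assumptions 1–4 with $F(x,y)=x$ and $\Phi(y)=y$.

(a) From every start, $\liminf_kk^a\operatorname{Var}(y_k)>0$.

(b) From every start, with positive probability, the limit set of $u_k$ is a nonconstant periodic orbit.

(c) For some $k_0$ and some initial point, $k^a\mathbb E|y_k|^2$ does not converge and $u_k$ has no limit in distribution.

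*Proof.* For (a), take $m=1$ and $h$ with stable equilibria at $\pm1$. Each is the limit of $v_k$ with positive probability. Apply Fatou's lemma to $\operatorname{Var}(v_k)=\frac12\mathbb E|v_k-v'_k|^2$, where $v'$ is an independent copy.

For (b), take $m=2$ and $h$ with an attracting periodic orbit. When $v_k$ approaches it, the limit set is a nonempty invariant subset of the orbit, and hence the whole orbit.

For (c), take $h(v)=(-2v^{(2)},v^{(1)}/2)$ on $|v|\le3$. Near the orbit $v(t)=(2\cos t,\sin t)$, its flow is a linear isometry of an elliptic norm. Start from $x_{k_0}=0$ and $u_{k_0}=(\rho^\star,v(0))$.

Since $\Gamma_k=\Gamma$, (11) gives $E_n(2)\le Cn^{-c}$ on $\Omega_{k_0}$. We may assume $c<\beta_0(1-\theta)$. The equation for $\rho$ then gives $|r_n/\sqrt{\alpha_n}-\rho^\star|\le Cn^{-c}$ along $n=2^ik_0$. Use (13) and add the errors over these times. For large $k_0$, on $\Omega_{k_0}$,
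$$\sup_k\big|u_k-\big(\rho^\star,v(\beta_0\log(k/k_0))\big)\big|\le Ck_0^{-c}.$$
By (9) and Lemma 2, the $L^2$ distance between these two quantities tends to zero as $k_0\to\infty$, uniformly in $k$. For large $k_0$, therefore, $\mathbb E|u_k|^2$ oscillates between values close to $(\rho^\star)^2+1$ and $(\rho^\star)^2+4$. Since $|u_k|^2$ is uniformly integrable, $u_k$ cannot converge in distribution. ∎

Part (a) shows that condition (M) in Theorem 3 cannot be replaced by strong monotonicity of $F$ and $\Phi$.

## 3 Proof of Main Lemmas

We use three technical lemmas, proved in the appendix. We also use Burkholder's inequality for martingale differences, in the form $\|\sum D_j\|_q\le C_q(\sum\|D_j\|_q^2)^{1/2}$.

Let $e_k=\Psi(z_k;\xi_k)-\Psi(z_k)$ and $Z_k=\max_{k_0\le j\le k}\|1+|z_j|\|_q$. Superscripts $F$ and $G$ denote the fast and slow components.

**Lemma 5.**

(a) For bounded measurable $\phi$, $\phi(\xi_j)-\pi(\phi)=m_{j+1}+t_j-t_{j+1}$, where the $m_j$ are bounded martingale differences and the $t_j$ are bounded.

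(b) There are martingale differences $M_{k+1}$ and $M^\star_{k+1}$ with $|M^\star_{k+1}|\le C$ and $|M_{k+1}-M^\star_{k+1}|\le C|z_k|$. They satisfy $\mathbb E[M^\star_{k+1}(M^\star_{k+1})^T\mid\mathcal F_k]=Q(\xi_k)$, where $\pi(Q)=\bar\Sigma$. For deterministic, nonnegative, monotone weights $w_j$,
$$\Big\|\sum_{j=n}^{k-1}w_j(e_j-M_{j+1})\Big\|_q\le CZ_k\Big(\max_jw_j+\sum_{j=n}^{k-1}w_j\alpha_j\Big).$$

Call $f:\mathbb R^p\to\mathbb R^p$ *admissible* if it is $L$-Lipschitz and $\mu_F$-strongly monotone, and write $x_f$ for its zero. Consider
$$dX=-f(X)\,dt+S\,dW,\qquad S\succeq0.\tag{14}$$

**Lemma 6.** For admissible $f$, equation (14) has a unique invariant law $\nu$. It satisfies $\nu(f)=0$ and $\int|x-x_f|^4d\nu\le C|S|^4$. For a second pair $(\tilde f,\tilde S)$, there is a coupling $(X,\tilde X)$ of the invariant laws with
$$2\,\mathbb E\langle X-\tilde X,f(X)-\tilde f(\tilde X)\rangle=|S-\tilde S|_{HS}^2,\tag{15}$$
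$$\mathbb E|X-\tilde X|^2\le C\big(\mathbb E|f(\tilde X)-\tilde f(\tilde X)|^2+|S-\tilde S|_{HS}^2\big).\tag{16}$$

**Lemma 7.** Let $f$ be admissible, $g$ be $L$-Lipschitz, $S\succ0$ and $\kappa\in(0,1)$. Put $K=1+|S^{-1}|^4$ and $\varrho(x)=1+|x-x_f|$. The function $\chi(x)=\int_0^\infty(\mathbb E_xg(X_t)-\nu(g))\,dt$ is $C^2$ and solves
$$-\nabla\chi\,f+\tfrac12\nabla^2\chi:S^2=\nu(g)-g.\tag{17}$$
It satisfies $|\nabla\chi|\le L/\mu_F$ and
$$|\nabla^2\chi(x)|\le CK\varrho(x)^2,\qquad|\nabla^2\chi(x+h)-\nabla^2\chi(x)|\le CK(\varrho(x)+|h|)^2|h|^\kappa.$$
Here $C$ depends only on $L,\mu_F,\kappa$, the dimensions and an upper bound for $|S|$. For fixed $S$, locally uniform convergence of $(f,g)$ within this class implies locally uniform convergence of $\nabla\chi$.

### 3.1 Proof of Lemma 1

For (a), apply (16) with $f=F(\cdot,y)$, $\tilde f=F(\cdot,y')$, $S=\sqrt\alpha\,\Sigma^{1/2}$ and $\tilde S=\sqrt{\alpha'}\,\Sigma^{1/2}$. Then use that $G$ is Lipschitz.

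For (b), put $\Psi_k(z)=\Psi(\sqrt{\alpha_k}z)/\sqrt{\alpha_k}$. By scaling, $\Gamma_k$ is obtained from $\Psi_k$ exactly as $\Gamma$ is obtained from $\Psi_\circ$. The fast components of both maps are admissible in $x$. By (16),
$$|\Gamma_k(u)-\Gamma(u)|^2\le C\int|\Psi_k(x,u)-\Psi_\circ(x,u)|^2\,\nu_u(dx).$$
Under (D1), this tends to zero by dominated convergence. The convergence is locally uniform because the $\Gamma_k$ are uniformly Lipschitz. Under (D2), the integrand is at most $C\alpha_k(|x|^4+|u|^4)$, and Lemma 6 gives the stated rate.

For (c), couple $X\sim\nu_{\alpha,y}$ and $\tilde X\sim\nu_{\alpha,y'}$ as in Lemma 6. Apply (M) to the points $(X,y)$ and $(\tilde X,y')$, and take expectations. We have $\mathbb E\,\delta F=0$, and $\mathbb E\langle\delta x,\delta F\rangle=0$ by (15). What remains is
$$\langle y-y',\Phi_\alpha(y)-\Phi_\alpha(y')\rangle\ge\mu|y-y'|^2.$$ ∎

### 3.2 Proof of Lemma 2

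Let $n=\max\{k_0,n_0\}$, where $n_0$ is large and does not depend on $c_0$. Over a bounded number of steps the iterates are deterministically bounded, so $|z_n|\le C\sqrt{\alpha_n}$. Starting from $U_n=V_n=0$, define
$$U_{k+1}=(1-\alpha_k)U_k-\alpha_ke^F_k,\qquad V_{k+1}=(1-1/k)V_k-\beta_ke^G_k.$$

The weights $w_j=\alpha_j\prod_{i=j+1}^{k-1}(1-\alpha_i)$ in $U_k$ increase in $j$ and sum to at most one. An induction gives $\sum_jw_j\alpha_j\le2\alpha_k$. Also $V_{k+1}=-\beta_k\sum_{j=n}^ke_j^G$. Lemma 5 and Burkholder's inequality therefore give
$$\|U_k\|_q+\|V_k\|_q\le C\sqrt{\alpha_k}\,Z_k.$$

The variables $x'=x-U$ and $y'=y-V$ satisfy
$$x'_{k+1}=x'_k-\alpha_kF(z_k)+\alpha_kU_k,\qquad y'_{k+1}=y'_k-\beta_kG(z_k)+V_k/k.$$
Fix $\mu'\in(\theta,\mu_G)$, and put $A_k=\|x'_k-H(y'_k)\|_q$ and $B_k=\|y'_k\|_q$. Assumptions 1–3 give
$$A_{k+1}\le(1-\tfrac12\mu_F\alpha_k)A_k+C\beta_k(A_k+B_k)+C\alpha_k\sqrt{\alpha_k}\,Z_k,$$
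$$B_{k+1}\le(1-\mu'\beta_k)B_k+C\beta_k(A_k+\sqrt{\alpha_k}\,Z_k).$$
The constant $C$ in these two inequalities does not depend on $c_0$.

We claim that $A_k\le K_1\sqrt{\alpha_k}Z_k$ and $B_k\le K_1K_2\sqrt{\alpha_k}Z_k$. Choose the constants in this order:

- $K_2\ge1$ with $\mu'-2C/K_2\ge\theta$;
- $n_0$ so that $C\beta_k(1+K_2)+\theta\beta_k\le\mu_F\alpha_k/4$ for $k\ge n_0$;
- $K_1\ge\max\{1,4C/\mu_F\}$, large enough for the claim to hold at $k=n$.

The sequence $Z_k$ is nondecreasing, and $\sqrt{\alpha_{k+1}}\ge(1-\theta\beta_k)\sqrt{\alpha_k}$. So the claim follows by induction.

Thus $\|z_k\|_q\le C\sqrt{\alpha_k}Z_k$. Once $C\sqrt{\alpha_k}\le1/2$, this implies $Z_k\le\max\{Z_{k-1},2\}$. Hence $Z_k$ is bounded, uniformly in $k_0$. ∎

### 3.3 Proof of Lemma 3

For bounded $n$ the claim follows from Lemma 2, so let $n$ be large. Fix $\lambda\in(0,1]$. Only $\lambda=1$ is needed here; small $\lambda$ is used for Lemma 4. The threshold for $n$ may depend on $\lambda$, but the constants do not.

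We choose an auxiliary noise level $\delta$ and a Hölder exponent $\kappa$.

- If $\Sigma\succ0$, take $\delta=0$ and $\kappa<1$ with $a(1+\kappa)>1$.
- Otherwise, take $\delta=\alpha_n^{1/20}$ and $\kappa=1/2$.

Put $S=(\Sigma+\delta^2I)^{1/2}$, let $K$ be as in Lemma 7, and set
$$\omega=\lambda n^{-1/2}+\delta\sqrt{\alpha_n}+K\alpha_n^{(1+\kappa)/2}.$$
In the first case $K$ is constant, and in the second $K\le1+\alpha_n^{-1/5}$. So $\omega\le C\eta_n$ in both cases. In this proof, $O(\cdot)$ denotes a bound in every $L^q$.

Add to the filtration an independent sequence $\varpi_j$ of uniform sign vectors in $\mathbb R^p$, and put $N_{j+1}=M^{\star F}_{j+1}+\delta\varpi_{j+1}$. Cut $[n,k)$ into consecutive blocks $[s,s')$ of length
$$\ell=\lceil\lambda n^{(1+a)/2}\rceil,$$
the last one possibly shorter. Note that $\alpha_n\ell\to\infty$ and $(\ell/n)\sqrt{\alpha_n}\le C\lambda n^{-1/2}$.

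**Step 1: freezing the slow variable.** Fix a block and write $\alpha=\alpha_s$. For $s\le j\le s'$, Lemmas 2 and 5 give
$$y_j-y_s=O\big((\ell/n)\sqrt{\alpha_n}+\sqrt\ell/n\big)=O(\omega).\tag{18}$$
Define the $\mathcal F_s$-measurable functions
$$f_s(X)=\frac{F(\sqrt\alpha X,y_s)}{\sqrt\alpha},\qquad g_s(X)=\frac{G(\sqrt\alpha X,y_s)}{\sqrt\alpha},$$
and the auxiliary sequence
$$X_s=x_s/\sqrt\alpha,\qquad X_{j+1}=X_j-\alpha f_s(X_j)-\sqrt\alpha\,N_{j+1}.$$

We show that $d_j=x_j-\sqrt\alpha X_j$ is $O(\omega)$. We have
$$d_{j+1}=d_j-\alpha\big[F(x_j,y_s)-F(x_j-d_j,y_s)\big]-b_j-c_j,$$
where $b_j=\alpha_jF(z_j)-\alpha F(x_j,y_s)$ and
$$c_j=\alpha_j(e_j^F-M^F_{j+1})+(\alpha_jM^F_{j+1}-\alpha N_{j+1}).$$
By (18) and the bound $|\alpha_j-\alpha|\le C\alpha\ell/n$, we get $b_j=O(\alpha\omega)$.

Let $U_s=0$ and $U_{j+1}=(1-\alpha)U_j-c_j$. The first part of $c_j$ contributes $O(\alpha)$ to $U_j$ by Lemma 5; the weights involved are increasing for large $n$. The second part is a martingale difference of size $O(\alpha(\sqrt\alpha+\ell/n+\delta))$. It contributes $O(\sqrt\alpha(\sqrt\alpha+\ell/n+\delta))$ by Burkholder's inequality. Hence $U_j=O(\omega)$.

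Strong monotonicity gives
$$|d_{j+1}-U_{j+1}|\le(1-\tfrac12\mu_F\alpha)|d_j-U_j|+C\alpha|U_j|+|b_j|.$$
Taking $L^q$ norms and iterating, we obtain
$$x_j-\sqrt\alpha X_j=O(\omega).\tag{19}$$
In particular $X_j=O(1)$. Also $x_{f_s}=H(y_s)/\sqrt\alpha=O(1)$.

**Step 2: averaging on a block.** Let $\nu_s$ be the invariant law of (14) for $(f_s,S)$. Let $g$ be an $\mathcal F_s$-measurable $L$-Lipschitz function, and let $\chi_g$ be given by Lemma 7. We have $|X_{j+1}-X_j|\le C\sqrt\alpha\,\varrho(X_j)$. Taylor's formula and (17) give
$$\begin{aligned}\chi_g(X_{j+1})-\chi_g(X_j)={}&\alpha\big(\nu_s(g)-g(X_j)\big)-\sqrt\alpha\,\nabla\chi_g(X_j)N_{j+1}\\&+\tfrac\alpha2\nabla^2\chi_g(X_j):(N_{j+1}N_{j+1}^T-S^2)+O(K\alpha^{1+\kappa/2}).\end{aligned}$$

The conditional mean of $N_{j+1}N_{j+1}^T$ is a bounded function of $\xi_j$ with $\pi$-mean $S^2$. By Lemma 5(a), $N_{j+1}N_{j+1}^T-S^2$ is therefore a bounded martingale difference plus a term $t_j-t_{j+1}$ with $t_j$ bounded. Apply Burkholder's inequality to the first part. For the second, sum by parts and use the Hölder bound on $\nabla^2\chi_g$. The second-order terms then add up to
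$$O\big(K\alpha(\sqrt\ell+1+\ell\alpha^{\kappa/2})\big)=O(K\ell\alpha^{1+\kappa/2}),$$
because $\alpha\ell\to\infty$. Summing over the block,
$$\alpha\sum_{j=s}^{s'-1}\big(g(X_j)-\nu_s(g)\big)=\chi_g(X_s)-\chi_g(X_{s'})-\sqrt\alpha\sum_{j=s}^{s'-1}\nabla\chi_g(X_j)N_{j+1}+O(K\ell\alpha^{1+\kappa/2}).\tag{20}$$

**Step 3: summing the blocks.** Take $g=g_s$, write $\chi_s=\chi_{g_s}$, and write $X^s_j$ for the auxiliary sequence of the block. By (16), $\sqrt\alpha\,\nu_s(g_s)=\Phi_\alpha(y_s)+O(\delta\sqrt\alpha)$. Together with (18), (19) and Lemma 1(a), this gives
$$\beta_j\big(G(z_j)-\Phi_{\alpha_j}(y_j)\big)=\beta_s\sqrt{\alpha_s}\big(g_s(X^s_j)-\nu_s(g_s)\big)+O(\omega/n).$$
Lemma 5 also gives $\sum_{j=n}^{k-1}\beta_j(e^G_j-M^G_{j+1})=O(\alpha_n)$.

Multiply (20) by $\beta_s/\sqrt{\alpha_s}$ and sum over the blocks, of which there are at most $Cn/\ell$. With $s$ denoting the start of the block containing $j$, we get
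$$\mathcal E_{n,k}=-\sum_{j=n}^{k-1}\beta_j\big(M^G_{j+1}-\nabla\chi_s(X^s_j)N_{j+1}\big)-\mathcal B+O(\omega),\tag{21}$$
where
$$\mathcal B=\sum_{\text{blocks}}\frac{\beta_s}{\sqrt{\alpha_s}}\big(\chi_s(X^s_s)-\chi_s(X^s_{s'})\big).$$
In the martingale sum we have replaced $\beta_s$ by $\beta_j$, at a cost $O((\ell/n)n^{-1/2})$.

Since $|\nabla\chi_s|\le L/\mu_F$, the martingale sum is $O(n^{-1/2})$. Each difference in $\mathcal B$ is $O(1)$, and
$$\sum_{\text{blocks}}\frac{\beta_s}{\sqrt{\alpha_s}}\le\frac{Cn}{\ell}\,n^{-1+a/2}\le\frac{C}{\lambda\sqrt n}.\tag{22}$$
Taking $\lambda=1$ proves the lemma. ∎

### 3.4 Proof of Lemma 4

We use (21) with $\delta=0$, so that $\omega\le C\lambda n^{-1/2}$ for large $n$. Put $X^\circ_j=x_j/\sqrt{\alpha_j}$ and
$$D_{j+1}=J(X_j^\circ)M^\star_{j+1}=M^{\star G}_{j+1}-\nabla\chi(X^\circ_j)M^{\star F}_{j+1}.$$
These martingale differences are bounded and do not depend on $\lambda$. The limits below are taken as $n\to\infty$ with $\lambda$ fixed, and are uniform over blocks.

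By (19), $X^s_j-X^\circ_j\to0$ in every $L^q$. By (D1) and $u_s\to u^\star$, the pair $(f_s,g_s)$ converges to $\Psi_\circ(\cdot,u^\star)$ locally uniformly, in probability. By Lemma 7, $\nabla\chi_s\to\nabla\chi$ in the same sense. These gradients are bounded, and the $X^\circ_j$ have bounded moments. Hence, in $L^2$,
$$\nabla\chi_s(X^s_j)=\nabla\chi(X_j^\circ)+o(1),\qquad\chi_s(X^s_s)-\chi_s(X^s_{s'})=\chi(X^\circ_s)-\chi(X^\circ_{s'})+o(1).$$

The first relation and the bound $\|M_{j+1}-M^\star_{j+1}\|_2\le C\sqrt{\alpha_j}$ show that the martingale sum in (21) equals $\sum\beta_jD_{j+1}+o(n^{-1/2})$.

In $\mathcal B$, the $o(1)$ terms contribute $o(n^{-1/2})$ by (22). The remaining terms telescope against the monotone weights $\beta_s/\sqrt{\alpha_s}$, and contribute $O(n^{-1+a/2})=o(n^{-1/2})$. Thus
$$\limsup_n\ \sqrt n\max_{n\le k\le Rn}\Big\|\mathcal E_{n,k}+\sum_{j=n}^{k-1}\beta_jD_{j+1}\Big\|_2\le C\lambda.$$
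Letting $\lambda\to0$ proves the first claim.

The conditional covariance of $D_{j+1}$ is $J(X^\circ_j)Q(\xi_j)J(X^\circ_j)^T$. The function $J$ is bounded and continuous, the $X^\circ_j$ are tight, and $X^\circ_{j+1}-X^\circ_j\to0$ in probability. By Lemma 5(a) and summation by parts, replacing $Q(\xi_j)$ by $\bar\Sigma$ changes the average by $o(1)$ in $L^1$.

It remains to show that
$$\frac1n\sum_{n\le j<Rn}g(X^\circ_j)\to(R-1)\,\nu_{u^\star}(g)\quad\text{in probability}$$
for bounded continuous $g$. By tightness and scaling, we may assume that $g$ is also $L$-Lipschitz. Divide (20) by $\alpha\ell$. On each full block, the average of $g(X^s_j)$ differs from $\nu_s(g)$ by $O((\alpha\ell)^{-1/2}+\alpha^{\kappa/2})=o(1)$. By (16), $\nu_s(g)\to\nu_{u^\star}(g)$ in probability. The last block is negligible, and the claim follows. ∎

## A Proof of Lemma 5

For bounded $\phi$, the series $\hat\phi=\sum_{i\ge0}(P^i\phi-\pi(\phi))$ converges by Assumption 4. It satisfies $\sup|\hat\phi|\le C\sup|\phi|$ and $\hat\phi-P\hat\phi=\phi-\pi(\phi)$. Part (a) follows with $t_j=\hat\phi(\xi_j)$ and $m_{j+1}=\hat\phi(\xi_{j+1})-P\hat\phi(\xi_j)$.

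Apply this construction to $\phi=\Psi(z;\cdot)$, and call the result $\hat e(z,\xi)$. By linearity and Assumption 1, $\hat e$ is bounded at $z=0$ and Lipschitz in $z$, uniformly in $\xi$. Put
$$M_{k+1}=\hat e(z_k,\xi_{k+1})-P\hat e(z_k,\xi_k),\qquad M^\star_{k+1}=\hat e(0,\xi_{k+1})-P\hat e(0,\xi_k).$$
The bounds on these martingale differences follow. The partial sums of $\Psi(0;\xi_j)$ and $M^\star_{j+1}$ differ by a bounded amount, so $\pi(Q)=\bar\Sigma$.

With $t_j=\hat e(z_j,\xi_j)$,
$$e_j-M_{j+1}=t_j-t_{j+1}+\big[\hat e(z_{j+1},\xi_{j+1})-\hat e(z_j,\xi_{j+1})\big].$$
The bracket is at most $C\alpha_j(1+|z_j|)$ in norm, and $|t_j|\le C(1+|z_j|)$. Summation by parts against the monotone weights gives the stated inequality. ∎

## B Proof of Lemma 6

Two solutions of (14) with the same Brownian motion satisfy $|X_t-X'_t|\le e^{-\mu_Ft}|X_0-X'_0|$. For a solution started at $x_f$, Itô's formula gives $\sup_t\mathbb E|X_t-x_f|^4\le C|S|^4$.

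Use a two-sided Brownian motion and start at $x_f$ at time $-T$. As $T\to\infty$, these solutions converge in $L^4$ to a stationary solution. Its law is the unique invariant law, by the contraction above. Stationarity of the mean gives $\nu(f)=0$.

Construct $\tilde X$ from the same Brownian motion. The pair $(X,\tilde X)$ is stationary, so Itô's formula for $|X-\tilde X|^2$ gives (15). Strong monotonicity then yields
$$2\mu_F\,\mathbb E|X-\tilde X|^2\le|S-\tilde S|_{HS}^2+2\,\mathbb E\big[|X-\tilde X|\,|f(\tilde X)-\tilde f(\tilde X)|\big].$$
Young's inequality gives (16). ∎

## C Proof of Lemma 7

By the contraction in Appendix B, $x\mapsto\mathbb E_xg(X_t)$ is $Le^{-\mu_Ft}$-Lipschitz. Its $\nu$-mean is $\nu(g)$. Hence $\chi$ is well defined and $(L/\mu_F)$-Lipschitz. It solves (17) weakly. To see this, mollify $f$ and $g$, which preserves $L$ and $\mu_F$, integrate the backward Kolmogorov equation in time, and pass to the limit.

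We use the interior estimates for the Laplacian [21, Chapters 4 and 8]. Let $B_r$ be the ball of radius $r$ about the origin. If $w$ is a weak solution of $\sum_i\partial_i^2w=b$ in $B_4$, then
$$\|w\|_{C^{1,\kappa}(B_2)}\le C\big(\|w\|_{L^\infty(B_4)}+\|b\|_{L^\infty(B_4)}\big),$$
$$\|w\|_{C^{2,\kappa}(B_1)}\le C\big(\|w\|_{L^\infty(B_2)}+\|b\|_{C^{0,\kappa}(B_2)}\big).$$

Fix $x$, and put $w(\zeta)=\chi(x+S\zeta)-\chi(x)$ and $\tau=\max\{1,|S^{-1}|\}$. By (17), the Laplacian of $w$ is
$$b(\zeta)=2\big[\nabla\chi\,f+\nu(g)-g\big](x+S\zeta).$$
On $B_4$ we have $|w|\le C$ and $|b|\le C\varrho(x)$. The first estimate gives $\|w\|_{C^{1,\kappa}(B_2)}\le C\varrho(x)$.

Since $\nabla\chi(x+S\zeta)=\nabla w(\zeta)S^{-1}$, it follows that $\|b\|_{C^{0,\kappa}(B_2)}\le C\tau\varrho(x)^2$. The second estimate gives $\|w\|_{C^{2,\kappa}(B_1)}\le C\tau\varrho(x)^2$.

Returning to the original variables, $|\nabla^2\chi(x)|\le C\tau^3\varrho(x)^2$. For $|h|<1/\tau$, we also get
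$$|\nabla^2\chi(x+h)-\nabla^2\chi(x)|\le C\tau^{3+\kappa}\varrho(x)^2|h|^\kappa.$$
For $|h|\ge1/\tau$, the same inequality with $\varrho(x)+|h|$ in place of $\varrho(x)$ follows from the bound on $|\nabla^2\chi|$. As $\tau^4\le K$, the stated estimates hold.

Finally, let $(f_i,g_i)\to(f,g)$ locally uniformly. Then $x_{f_i}\to x_f$, and $\nu_i(g_i)\to\nu(g)$ by (16). The estimates above make the functions $\chi_i-\chi_i(0)$ precompact in $C^2_{\rm loc}$. Every limit $\chi'$ is a Lipschitz solution of (17).

By Itô's formula, $\phi=\chi'-\chi$ satisfies $\phi(x)=\mathbb E_x\phi(X_t)$ for all $t$. Its Lipschitz constant is therefore at most $e^{-\mu_Ft}$ times itself, so $\phi$ is constant. Hence $\nabla\chi_i\to\nabla\chi$ locally uniformly. ∎
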